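# INTEGRATING A BOUNDED AVERAGE QUANTILE DERIVATIVE WHEN THE OUTCOME HAS INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

The integral of the density-weighted average quantile derivative (AQD) over all quantile levels is an average marginal effect that can exist when the outcome has no mean. We ask how precisely it can be estimated and what weight the extreme quantiles should receive. We assume a smooth covariate density with finite moments, conditional quantiles that are Lipschitz in the covariates, and a known bound on the AQD. We construct a confidence interval with uniform asymptotic coverage under no condition on the tails of the outcome. If the outcome has infinite variance and a positive smooth density with power-type tails, the length of the interval is asymptotically at most a bound computed from a greatest convex minorant. At every location model with such an error density, this bound, including its constant, is optimal among uniformly valid equal-tailed intervals. For smooth Pareto-type tails with index $\alpha\in(0,2)$, the bound has order $n^{-\alpha/(2+\alpha)}$, and it is attained by giving the extreme quantiles negative weight. In a location model with $t(2)$ errors, the interval needs asymptotically half as many observations as the average mean derivative estimator.

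## 1. INTRODUCTION

Let $Q(\tau|x)$ be the conditional quantile function (CQF) of an outcome $Y$ given covariates $X\in\mathbb R^d$ with density $f$. The *density-weighted average quantile derivative* (AQD) of Lee (2022) for the first covariate, and its integral, are

$$\beta(\tau)=\mathbb E[\partial_1Q(\tau|X)f(X)],\qquad \theta=\int_0^1\beta(\tau)\,d\tau. \tag{1}$$

Lee (2022, Remark 3) calls such an integral the *Aggregate Response*. She proposes to integrate the estimated curve over $[\varepsilon,1-\varepsilon]$ with $\varepsilon=o(n^{-1/2})$, an order derived for a bounded CQF. For a bounded outcome, however, $\theta$ is the average mean derivative (AMD) of Powell, Stock, and Stoker (1989), and quantiles are not needed. The case for quantiles, in her simulations as elsewhere, rests on fat tails. There $\theta$ is more general than the AMD, because $\beta$ can be bounded although $Y$ has no variance or no mean. The classical efficiency bound is then infinite. This paper asks what replaces that bound, and whether the extreme quantile levels should be discarded at all.

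There are three main results. All of them assume that $f$ is smooth with finite moments, that the CQF is Lipschitz in $x$ with an unknown constant, and that $|\beta(\tau)|\le L$ for a known $L>0$.

The first is a confidence interval for $\theta$ whose coverage requires nothing of the tails of $Y$. It applies the AMD estimator to a transformed outcome $\psi(Y)$, which puts weight $\psi'(Y)$ on the quantile derivative, and adds an allowance for bias.

The second is an efficiency bound. Let $z$ be the normal critical value and $J=4\mathbb E[(\partial_1f(X))^2]$. For an outcome density $p$, define

$$R_n(\psi;p)=L\int|1-\psi'|\,p+z\Big(\frac Jn\int\psi^2p\Big)^{1/2},\qquad r_n(p)=\inf_\psi R_n(\psi;p), \tag{2}$$

where $\psi$ ranges over bounded Lipschitz functions. Suppose that $p$ is positive and smooth, with infinite variance and power-type tails whose local index may oscillate. We solve (2) asymptotically by a convex minorant, and our interval attains half-length $r_n(p)$ without knowing $p$ or $f$. At location models, no uniformly valid equal-tailed interval improves on $r_n(p)$ by any constant factor.

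The third evaluates the bound. For smooth Pareto-type tails with index $\alpha<2$, it has order $n^{-\alpha/(2+\alpha)}$ and an explicit constant. For $\alpha>1$, this is faster than the rate $n^{-(1-1/\alpha)}$ for a mean. An optimal transformation keeps $Y$ when $|Y|\le M$ and replaces it by $M^2/Y$ otherwise, so that the tails receive negative weight. Restricting the weights to be nonnegative, as trimming does, strictly increases (2).

We now relate these results to earlier work. The theory of average derivatives assumes a finite variance (Powell et al., 1989; Newey and Stoker, 1993) or concerns interior quantile levels (Chaudhuri, Doksum, and Samarov, 1997; Lee, 2022). The closest work on fat tails is Athey et al. (2023). They obtain root-$n$ efficiency in experiments under a parametric model for the quantile treatment effects, and they note that the efficient weights can be negative. When that model fails, the target becomes a reweighted effect. We keep the unweighted integral as the target and leave the shape of the curve free. Hill and Chaudhuri (2024) trim heavy-tailed inverse probability weighted summands whose mean exists. Devroye et al. (2016) give lower bounds for estimating a mean without a variance. Kwon and Sun (2025) use a bound on effect heterogeneity to handle limited overlap, with errors that have more than two moments. To our knowledge, no exact efficiency bound was previously available for a nonparametric average marginal effect with infinite variance.

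Several of our tools are borrowed. Bias-aware intervals and their duality with a hardest pair of distributions come from Donoho (1994) and Armstrong and Kolesár (2018). The equal-tailed criterion is that of Huber (1968). Feng et al. (2024) use a concave majorant of the density-quantile function to find the best monotone score, and our minorant is the analog for a different constraint. The truncation argument in Proposition 1 goes back to Simons (1977).

Section 2 interprets $\theta$, and Section 3 defines the interval. Section 4 contains the main theorems, and Section 5 evaluates the bound. Proofs are collected in the Appendix.

## 2. APPLICATIONS

Hoderlein and Mammen (2007) show that the derivative of the CQF is a local average of structural derivatives. The integrated version of their result needs no moment of $Y$.

**PROPOSITION 1.** *Let $f$ satisfy Assumption 1 below. Let $Y=\phi(X,e)$, where $e$ has any dimension and is independent of $X$, and let $\phi(\cdot,e)$ be $B$-Lipschitz for every $e$. Then every $Q(\tau|\cdot)$ is $B$-Lipschitz, and*
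$$\theta=\mathbb E[\partial_1\phi(X,e)f(X)].$$
*If $|\partial_1\phi|\le L_0$, then $|\beta(\tau)|\le L_0\mathbb E[f(X)]$ for all $\tau$.*

Thus $\theta$ is an average causal effect even for a Cauchy outcome. Only the bound on the averaged curve $\beta$ has to be known. The homoskedastic simulation design of Lee (2022), with Gaussian covariates and $t(2)$ errors, meets all of our assumptions when $L\ge|\theta|$. Her heteroskedastic design does not, because its quantile derivatives are unbounded.

## 3. ESTIMATION

We observe $n$ independent copies of $(X,Y)$. Write $Y=Q(U|X)$, where $U$ is uniform on $(0,1)$ and independent of $X$. Put $s=-2\partial_1f$, so that $\mathbb Es(X)=0$ and $\mathbb Es(X)^2=J>0$. Integration by parts gives $\beta(\tau)=\mathbb E[s(X)Q(\tau|X)]$. For a bounded, Lipschitz, piecewise continuously differentiable $\psi$, it also gives

$$\theta_\psi\equiv\mathbb E[s(X)\psi(Y)]=\mathbb E[\psi'(Y)\,\partial_1Q(U|X)f(X)]. \tag{3}$$

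Winsorizing $Y$ therefore trims the quantile derivative, and a decreasing stretch of $\psi$ gives it negative weight.

Fix $a\in(0,1/2)$, and let $z=\Phi^{-1}(1-a)$ and $\ell=\log n$. Let $\Psi_n$ be the convex set of continuously differentiable $\psi$ such that, with $D=1-\psi'$,

$$\begin{gathered}|\psi|\le\sqrt n/\ell,\qquad 0\le D\le\ell^3,\qquad D(y)\le1\ \text{ for }|y|\le n^{1/4},\\ D(y')\le D(y)\exp(n^{-1/5}|y-y'|)\ \text{ for all }y,y'.\end{gathered} \tag{4}$$

Let $K_h(x)=h^{-d}K(x/h)$ for a kernel $K$ and a bandwidth $h$.

The first step uses a pilot sample of $n_0=\lfloor n/\ell\rfloor$ observations. Let $N_j$ count its outcomes in the cell $I_j=[\sinh(j/\ell),\sinh((j+1)/\ell))$, for integers $|j|\le\ell^3$. Define
$$\tilde p=\frac{N_j+\ell^2}{n_0|I_j|}\ \text{ on }I_j,\qquad \tilde p=0\ \text{ elsewhere}.$$
Let $\tilde J$ be the pilot average of $4(\partial_1\hat f_{-i}(X_i))^2$, where $\hat f_{-i}$ is the leave-one-out kernel density estimator in the pilot sample. Choose $\hat\psi\in\Psi_n$ measurably to minimize, up to $1/n$, the criterion in (2) with $(\tilde p,\tilde J)$ in place of $(p,J)$. This is a convex problem.

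The second step uses the other $n_1=n-n_0$ observations. With $\psi=\hat\psi$, put
$$\xi_{ij}=-\partial_1K_h(X_i-X_j)\{\psi(Y_i)-\psi(Y_j)\},\qquad \hat\xi_i=\frac1{n_1-1}\sum_{j\ne i}\xi_{ij},$$
$$\hat\theta=\frac1{n_1}\sum_i\hat\xi_i,\qquad \hat\sigma^2=\frac4{n_1}\sum_i(\hat\xi_i-\hat\theta)^2,\qquad \hat b=\frac1{n_1}\sum_iD(Y_i).$$
The confidence interval is

$$\hat\theta\pm\hat r,\qquad \hat r=(L+1/\ell)\,\hat b+z\sqrt{(\hat\sigma^2+1/\ell)/n_1}. \tag{5}$$

## 4. ASYMPTOTIC PROPERTIES

We write $a_n\sim b_n$ when $a_n/b_n\to1$.

**Assumption 1 (Covariates and kernel).** The density $f$ has bounded continuous derivatives on $\mathbb R^d$ of all orders up to $\nu+1$, for an integer $\nu>(d+2)/2$. All moments of $X$ are finite. The kernel $K$ is symmetric, continuously differentiable, compactly supported, and of order $\nu$. The bandwidth is $h=n^{-\gamma}$ with $1/(2\nu)<\gamma<1/(d+2)$.

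Fix such an $f$. Let $\mathcal P(B,L)$ contain all laws with $X\sim f$ for which, at every $\tau\in(0,1)$, $Q(\tau|\cdot)$ is $B$-Lipschitz and $|\beta(\tau)|\le L$. The quantile function $Q(\cdot|0)$ is unrestricted. We call intervals $[\underline\theta_n,\overline\theta_n]$ *honest* if, for every $B<\infty$,

$$\limsup_{n}\sup_{P\in\mathcal P(B,L)}P(\theta<\underline\theta_n)\le a,\qquad \limsup_{n}\sup_{P\in\mathcal P(B,L)}P(\theta>\overline\theta_n)\le a. \tag{6}$$

The next assumption is used only for statements about length.

**Assumption 2 (Tails).** The density $p$ is positive and continuously differentiable on $\mathbb R$, and $\int y^2p=\infty$. Its score $\rho=-p'/p$ satisfies
$$1<\liminf_{|y|\to\infty}y\rho(y)\le\limsup_{|y|\to\infty}y\rho(y)<\infty.$$

Student laws with at most two degrees of freedom satisfy Assumption 2. The two tails may have different indices, and neither needs to be regularly varying.

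### 4.1. Efficiency Bound

Let $F$ and $q$ be the distribution and quantile functions of $p$. For $c\ge0$, define on $(0,1)$
$$G_c(\tau)=\int_{1/2}^\tau q(t)\,dt+c\,p(q(\tau)),$$
and let $\widehat G_c$ be its greatest convex minorant. For $c>0$, put

$$\mu_c=\widehat G_c'\circ F,\qquad \psi_c(y)=y-\mu_c(y),\qquad u_c=\frac{(\widehat G_c-G_0)\circ F}{c},\qquad V_c=\int\psi_c^2\,p. \tag{7}$$

Where the minorant lies strictly below $G_c$, the weight $\psi_c'$ is exactly one. Where it touches $G_c$, the transformation is $c\rho$, a multiple of the location score.

**THEOREM 1 (Solution of the weighting problem).** *Let $p$ satisfy Assumption 2. There is a sequence $c_n\to\infty$ that solves, for all large $n$,*
$$V_{c_n}/c_n^2=z^2J/(nL^2), \tag{8}$$
*and*
$$r_n(p)\sim L\int u_{c_n}(y)\,dy.$$
*Moreover, $r_n(p)\to0$ and $\sqrt n\,r_n(p)\to\infty$. If $\bar p$ also satisfies Assumption 2 and $\bar p(y)/p(y)\to1$ as $|y|\to\infty$, then $r_n(\bar p)\sim r_n(p)$.*

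### 4.2. Coverage, Length, and Optimality

**THEOREM 2 (Coverage).** *Under Assumption 1, the interval (5) is honest.*

**THEOREM 3 (Length).** *Let Assumption 1 hold. Fix $P\in\mathcal P(B,L)$ under which the marginal density $p_Y$ of $Y$ satisfies Assumption 2. Then*
$$\hat r\le(1+o_P(1))\,r_n(p_Y).$$

**THEOREM 4 (Optimality).** *Let Assumption 1 hold. Under $P_0$, let $Y=m(X)+e$, where $m$ is Lipschitz, $|\mathbb E[\partial_1m(X)f(X)]|\le L$, and $e$ is independent of $X$ with a density $p$ satisfying Assumption 2. Then $p_Y$ satisfies Assumption 2, and $r_n(p_Y)\sim r_n(p)$. For all honest intervals and every $\eta\in(0,1)$,*
$$\limsup_nP_0\big(\overline\theta_n-\underline\theta_n\le2(1-\eta)\,r_n(p)\big)<1.$$

The competing intervals in Theorem 4 may depend on $f$, $m$, and $p$. Not knowing these functions therefore costs nothing to first order. Taking $m=0$ shows that Theorem 3 is sharp for every outcome density that it covers.

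**Remark 1 (Unequal tails).** Let $a<1/4$. Any interval with uniform asymptotic coverage $1-2a$ satisfies (6) with $2a$ in place of $a$. By (2), replacing $z$ by $z'=\Phi^{-1}(1-2a)$ leaves at least the fraction $z'/z$ of $r_n$. At 95% coverage, giving up equal tails can thus shorten the interval by at most 16.1%, in the sense of Theorem 4.

**Remark 2 (The bound must be supplied).** Theorem 4 applies when $Y$ is independent of $X$, so that $\beta\equiv0$. The length must reflect the assumed $L$ even there. For Pareto-type tails, Corollary 1 shows that the length is proportional to $L^{(2-\alpha)/(2+\alpha)}$.

## 5. EXAMPLES

Let $H(y)=\int_{|t|>y}p(t)\,dt$. Let $r_n^+(p)$ be the infimum in (2) over nondecreasing $\psi$, that is, over nonnegative weights.

**COROLLARY 1 (Regularly varying tails).** *Let $p$ satisfy Assumption 2, with $y\rho(y)\to1+\alpha$ as $|y|\to\infty$ for some $\alpha\in(0,2)$. For $k\in\{0,1\}$, let $M_k=M_{k,n}$ solve*
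$$(\alpha+k)^2A_kL^2\,nH(M)=z^2JM^2,\qquad A_k=\frac{\alpha}{2-\alpha}+\frac{\alpha}{\alpha+2k}. \tag{9}$$
*Then*
$$r_n(p)\sim\frac{2+2\alpha}{2-\alpha}\,LH(M_1),\qquad r_n^+(p)\sim\frac{2+\alpha}{2-\alpha}\,LH(M_0).$$
*The first infimum is attained asymptotically by $\psi(y)=y\min(1,M_1^2/y^2)$, and the second by winsorizing at $\pm M_0$. Furthermore, $r_n^+/r_n\to\operatorname{eff}(\alpha)^{-\alpha/(2+\alpha)}$, where*
$$\operatorname{eff}(\alpha)=\frac{2\alpha}{2+\alpha}\Big(\frac{2+2\alpha}{2+\alpha}\Big)^{(2-\alpha)/\alpha}<1.$$

For Pareto-type tails, meaning that $y^\alpha H(y)$ has a positive limit, the weight changes sign at a tail probability of order $n^{-\alpha/(2+\alpha)}$. This is much larger than the trimming level $o(n^{-1/2})$ for a bounded CQF. The number $\operatorname{eff}(\alpha)$ is the efficiency of the best nonnegative weights, measured as a ratio of sample sizes.

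| Tail index $\alpha$ | $1/4$ | $1/2$ | $1$ | $3/2$ |
|---|---|---|---|---|
| Order of $r_n$ | $n^{-1/9}$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-3/7}$ |
| $\operatorname{eff}(\alpha)$ | 0.465 | 0.691 | 0.889 | 0.965 |

For standard Cauchy errors, the bound is $r_n\sim\{48LJz^2/(\pi^2n)\}^{1/3}$.

**COROLLARY 2 ($t(2)$ errors).** *In the model of Theorem 4 with $e\sim t(2)$,*
$$r_n(p)\sim z\sqrt{\frac{J\log n}{2n}}.$$
*The AMD estimator $\hat\theta_{\rm AMD}$, which uses $\psi(y)=y$ and all $n$ observations, satisfies*
$$\sqrt{\frac{n}{J\log n}}\,(\hat\theta_{\rm AMD}-\theta)\Rightarrow N(0,1).$$

The normal interval based on this limit needs asymptotically twice as many observations to reach the length of (5).

## 6. CONCLUSION AND OUTLOOK

When the AQD is bounded, its integral has an exact efficiency theory although the outcome has no variance. One procedure attains the bound at all location models covered by Assumption 2, and it remains valid for arbitrary tails.

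Some questions remain open. We prove optimality only at location models, and our length results exclude outcomes supported on a half-line. A known bound on each individual effect defines a smaller model, in which the optimal constant may be lower. The sequences in (4) and (5) were chosen to shorten the proofs, and we make no claim about finite samples.

## APPENDIX

We first fix notation and state four lemmas. Appendix A proves Proposition 1 and the theorems, Appendix B the corollaries, and Appendix C the lemmas.

**Notations.** Constants $C$ may depend on $f,K,B,L,a$, and on any law that has been fixed, but not on $n$. Let $X'$ be a copy of $X$ independent of $(X,U)$, and let $Y'=Q(U|X')$. Then $Y'$ has the law of $Y$, is independent of $X$, and satisfies $|Y-Y'|\le B|X-X'|$.

Given $\psi$, put $T=\psi(Y)$, $T'=\psi(Y')$, and $g(x)=\int_0^1\psi(Q(\tau|x))\,d\tau$. Let $f_h=K_h*f$ and $J_h=4\mathbb E(\partial_1f_h(X))^2$, so that $J_h\to J$. The projection of $\xi_{12}$ on one observation is
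$$\zeta(x,y)=-\{\psi(y)-g(x)\}\partial_1f_h(x)+\gamma_h(x),$$
$$\gamma_h(x)=\int\partial_1K_h(x-x')\{g(x')-g(x)\}f(x')\,dx'.$$
Put $\sigma^2=4\operatorname{Var}\zeta(X,Y)$ and $\bar\sigma^2=\sigma^2+1/\ell$.

Assumption 2 implies that $|y|p(y)\to0$ and that, for some $\kappa<\infty$ and $\delta\in(0,1]$,

$$|\rho(y)|\le\frac{\kappa}{1+|y|},\qquad p(y)\ge\frac{(1+|y|)^{-\kappa}}{C},\qquad H(y)\le Cy^{-\delta}. \tag{10}$$

We write $I(u)=\int(u')^2/p$ and $b_c=\int p\,d\mu_c$.

**LEMMA 1 (U-statistic).** *Let Assumption 1 hold, let $P_n\in\mathcal P(B,L)$, and let $\psi=\psi_n$ be nonrandom, bounded, and Lipschitz with $|\psi'|\le\ell^3$.*

*(i) We have $|\sigma-J_h^{1/2}\operatorname{sd}(T)|\le C(\|T-T'\|_2+\|\gamma_h(X)\|_2)\le C\|\psi'\|_\infty$.*

*(ii) Suppose that $\|\psi\|_\infty^2=o(n\bar\sigma^2)$. Then $(\hat\sigma^2+1/\ell)/\bar\sigma^2\to1$ in probability. Along any subsequence on which $\sigma/\bar\sigma\to\varrho$, we have $\sqrt{n_1}(\hat\theta-\theta_\psi)/\bar\sigma\Rightarrow N(0,\varrho^2)$. The same holds with $n_1=n$.*

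**LEMMA 2 (Duality).** *Let $p$ be a positive density. Let $u\ge0$ be continuously differentiable and vanish at $\pm\infty$, with $I(u)<\infty$. Let $\psi$ be bounded and Lipschitz. If $u\le p$, or if $\psi$ is nondecreasing, then*
$$\int\min(u,p)\le\int|1-\psi'|\,p+\Big(I(u)\int\psi^2p\Big)^{1/2}.$$

**LEMMA 3 (Convex minorant).** *Let $p$ satisfy Assumption 2.*

*(i) For $c>0$, we have $0\le u_c\le p$, $u_c'=-\psi_cp/c$, $|\psi_c|\le C\sqrt c$, $\int\psi_cp=0$, and $\int u_c=b_c+V_c/c$. The map $c\mapsto V_c$ is continuous.*

*(ii) There is $c_*>0$ such that $\mu_c$ is constant on $[-c_*\sqrt c,c_*\sqrt c]$ for all large $c$. As $c\to\infty$, we have $\int u_c\to0$, $V_c\to\infty$, $V_c\le Cc^{1-\delta/2}$, and $\psi_c(0)=o(V_c^{1/2})$.*

**LEMMA 4 (Smoothing).** *Let $p$ satisfy Assumption 2, and let $c=c_n\to\infty$ solve (8). For large $n$, there is $\psi^*\in\Psi_n$ with*
$$R_n(\psi^*;p)\le(1+o(1))L\int u_c,\qquad \|\psi^*\|_\infty\le Cn^{1/(2+\delta)}.$$
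*On every fixed bounded interval, $1-\psi^{*\prime}=O(1/n)$ and $\psi^*=o(V_c^{1/2})$ uniformly.*

### A. Proofs of Proposition 1 and Theorems 1–4

**Proof of Proposition 1.** If two random variables differ by at most a constant, so do their quantiles. Applied to $\phi(x,e)$ and $\phi(x',e)$, this gives the Lipschitz property and the bound on $\beta$.

Let $\psi$ winsorize at $\pm A$. Integrating by parts in $x$ for fixed $e$ gives
$$\theta_\psi=\mathbb E[\mathbf 1\{|Y|<A\}\partial_1\phi(X,e)f(X)].$$
By (3), the same identity holds with $\partial_1Q(U|X)$ in place of $\partial_1\phi(X,e)$. Both integrands are bounded, so we may let $A\to\infty$. ∎

**Proof of Theorem 1.** By Lemma 3, $V_c/c^2$ is continuous, is positive for large $c$, and tends to zero. Hence (8) has solutions $c=c_n\to\infty$. Since $I(u_c)=V_c/c^2$, Lemma 2 and (8) give

$$r_n(p)\ge L\int u_c=Lb_c+z\sqrt{JV_c/n}. \tag{11}$$

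Lemma 4 gives the reverse inequality up to a factor $1+o(1)$. The two limits follow from Lemma 3(ii).

For the last claim, fix $\eta>0$ and choose $A$ such that $\bar p\le(1+\eta)p$ outside $[-A,A]$. By Lemma 4 and (11), the interval $[-A,A]$ contributes $o(r_n(p))$ to $R_n(\psi^*;\bar p)$. Thus $r_n(\bar p)\le(1+\eta+o(1))r_n(p)$. Let $\eta\to0$, and then exchange $p$ and $\bar p$. ∎

**Proof of Theorem 2.** After conditioning on the pilot sample, it suffices to treat arbitrary sequences $P_n\in\mathcal P(B,L)$ and nonrandom $\psi\in\Psi_n$. Put $b=\mathbb ED(Y)$. By (3),
$$\theta-\theta_\psi=\mathbb E[D(Y)\partial_1Q(U|X)f(X)].$$
Given $U$, the variables $X$ and $Y'$ are independent. Replacing $D(Y)$ by $D(Y')$ therefore gives $\mathbb E[D(Y')\beta(U)]$, which is at most $Lb$ in absolute value.

The error of this replacement is at most $B\|f\|_\infty\mathbb E|D(Y)-D(Y')|$. On the event $|X-X'|\le n^{1/6}$, the last condition in (4) gives $|D(Y)-D(Y')|\le Cn^{-1/30}D(Y)$. The complement has probability $O(1/n)$. Hence
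$$|\theta-\theta_\psi|\le(L+Cn^{-1/30})\,b+C\ell^3/n.$$

Since $\operatorname{Var}\hat b\le\ell^3b/n_1$, we also have

$$|\hat b-b|=O_P(n^{-1/4}b+\ell^3n^{-3/4}). \tag{12}$$

The term $b/\ell$ dominates the errors proportional to $b$. It follows that
$$(L+1/\ell)\hat b\ge|\theta-\theta_\psi|-o_P(\bar\sigma/\sqrt n).$$
Lemma 1(ii) applies because $\|\psi\|_\infty^2\le n/\ell^2=o(n\bar\sigma^2)$. Every subsequential limit there has $\varrho\le1$. Each one-sided error probability thus has upper limit at most $1-\Phi(z)=a$. ∎

**Proof of Theorem 3.** Write $p=p_Y$.

*Step 1 [Pilot].* Let $\pi_j=P(Y\in I_j)$. By Bernstein's inequality and a union bound, with probability tending to one,
$$|N_j-n_0\pi_j|\le\sqrt{2n_0\pi_j\ell}+\ell\le n_0\pi_j/\ell+\ell^2\quad\text{for all }j.$$
By (10), $p$ varies by a factor $1+O(1/\ell)$ within each cell, and the cells miss probability at most $n^{-2}$ for large $n$. On the same event, simultaneously for all bounded $\varphi\ge0$,
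$$(1-o(1))\int\varphi p-n^{-2}\|\varphi\|_\infty\le\int\varphi\tilde p\le(1+o(1))\int\varphi p+C\ell^6n^{-1}\|\varphi\|_\infty.$$

Also $\tilde J\to J$ in probability, since the mean squared error of $\partial_1\hat f_{-i}(X_i)$ is $O(h^{2\nu}+1/(n_0h^{d+2}))$. Apply the lower inequality to $1-\hat\psi'$ and $\hat\psi^2$, and the upper one to $1-\psi^{*\prime}$ and $\psi^{*2}$, with $\psi^*$ from Lemma 4. The definition of $\hat\psi$ then gives

$$R_n(\hat\psi;p)\le(1+o_P(1))R_n(\psi^*;p)+o_P(n^{-1/2})\le(1+o_P(1))\,r_n(p). \tag{13}$$

*Step 2 [Standard error].* Every $\psi\in\Psi_n$ has $|\psi'|\le1$ on $[-n^{1/4},n^{1/4}]$. Hence
$$|T-T'|\le B|X-X'|\big(1+\ell^3\mathbf 1\{|Y|\vee|Y'|>n^{1/4}\}\big).$$
Similarly, for large $n$,
$$|\gamma_h(x)|\le C\big(1+\ell^3P(|Y|>n^{1/4}-1\,|\,X=x)\big).$$
By (10) and the Cauchy–Schwarz inequality, both have bounded $L^2$ norms, uniformly over $\Psi_n$. Lemma 1(i) gives $\sigma\le(J_h\int\psi^2p)^{1/2}+C$.

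Condition on the pilot sample and combine this bound with Lemma 1(ii) and (12). We obtain
$$\hat r\le(1+o_P(1))R_n(\hat\psi;p)+O_P(n^{-1/2}).$$
Now use (13) and $\sqrt n\,r_n(p)\to\infty$. ∎

**Proof of Theorem 4.**

*Step 1 [Marginal density].* By (10), for all $y$ and $t$,
$$p(y-t)/p(y)\le(1+|t|)^{2\kappa},\qquad |y\rho(y-t)|\le\kappa(1+|t|).$$
For fixed $t$, the first ratio tends to one as $|y|\to\infty$. Since $m(X)$ has all moments, dominated convergence gives $p_Y/p\to1$. Next,
$$-\frac{yp_Y'(y)}{p(y)}=\mathbb E\Big[y\rho(y-m(X))\frac{p(y-m(X))}{p(y)}\Big].$$
Fatou's lemma places the limit points of this expression between the lower and upper limits of $y\rho(y)$. Thus $p_Y$ satisfies Assumption 2, and $r_n(p_Y)\sim r_n(p)$ by Theorem 1.

*Step 2 [Alternatives].* Let $c=c_n$ and $u=u_c$. For $\lambda$ in a fixed bounded interval and large $n$, Lemma 3 shows that $F-\lambda u$ is a distribution function with density
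$$p\,(1+\lambda\psi_c/c),\qquad \|\psi_c/c\|_\infty\to0.$$
Let $q_\lambda$ be its quantile function. Implicit differentiation gives

$$0\le\partial_\lambda q_\lambda(\tau)=\frac{u/p}{1+\lambda\psi_c/c}\Big|_{q_\lambda(\tau)}\le1+o(1), \tag{14}$$

uniformly in $\tau$ and $\lambda$. Computing the area between the two distribution functions in both orders gives $\int_0^1(q_\lambda-q)\,d\tau=\lambda\int u$.

Let $P_t$ have covariate density $f$ and CQF $m(x)+q_{ts(x)}(\tau)$. By (14), this CQF is Lipschitz in $x$ with a constant that is bounded in $n$. Put $\beta_0=\mathbb E[s(X)m(X)]$. The AQD under $P_t$ is
$$\beta_0+\mathbb E\big[s(X)\{q_{ts(X)}(\tau)-q(\tau)\}\big].$$
By (14), it lies between $\beta_0$ and $\beta_0+(1+o(1))tJ$. Its integral over $\tau$ is $\beta_0+tJ\int u$.

Take $t_\pm=(1-\eta/2)(\pm L-\beta_0)/J$, and write $P_\pm$ and $\theta_\pm$ for the corresponding laws and parameters. For some fixed $B$ and all large $n$, both laws belong to $\mathcal P(B,L)$. By Theorem 1, for large $n$,

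$$\theta_+-\theta_-=2(1-\eta/2)L\int u>2(1-\eta)\,r_n(p). \tag{15}$$

*Step 3 [Testing].* The likelihood ratio of the sample under $P_t$ relative to $P_0$ is $\prod_i(1+tS_i)$, where
$$S_i=s(X_i)\psi_c(Y_i-m(X_i))/c.$$
Under $P_0$, the $S_i$ are independent, centered, and uniformly $o(1)$. By (8), $n\mathbb ES_i^2=z^2J^2/L^2$. Hence $\sum_iS_i\Rightarrow N(0,z^2J^2/L^2)$, and
$$\sum_i\log(1+tS_i)=t\sum_iS_i-\frac{t^2z^2J^2}{2L^2}+o_{P_0}(1).$$

By Le Cam's first and third lemmas (van der Vaart, 2000, Chapter 6), $P_\pm^n$ are contiguous to $P_0^n$. Under $P_-^n$, the log likelihood ratio of $P_+^n$ to $P_-^n$ tends to $N(-\Delta^2/2,\Delta^2)$, where
$$\Delta=(t_+-t_-)zJ/L=(2-\eta)z.$$
By the Neyman–Pearson lemma, a test of $P_-$ with asymptotic level $a$ has asymptotic power at most $\Phi(\Delta-z)<1-a$ against $P_+$.

Suppose that, along a subsequence, the length is at most $2(1-\eta)r_n(p)$ with $P_0$-probability tending to one. Contiguity gives the same under $P_+$. Consider the test that rejects when $\underline\theta_n>\theta_-$. By (6), it has asymptotic level $a$. By (15), it rejects whenever $\overline\theta_n\ge\theta_+$ and the length bound holds. By (6) again, its asymptotic power is at least $1-a$. This is a contradiction. ∎

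### B. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The function $p(y)+p(-y)$ is regularly varying with index $-1-\alpha$. We use the following consequence of Karamata's theorem and Potter's bounds (Bingham, Goldie, and Teugels, 1987, Theorems 1.5.11 and 1.5.6). If $\varphi$ is piecewise continuous and $|\varphi(t)|\le C\min(1,t^\omega)$ for some $\omega>\alpha$, then, as $M\to\infty$,

$$\frac1{H(M)}\int\varphi(|y|/M)\,p(y)\,dy\to\int_0^\infty\varphi(t)\,\alpha t^{-1-\alpha}\,dt. \tag{16}$$

Fix $k\in\{0,1\}$, and put
$$M=M_k,\qquad \chi(t)=\min(t,t^{-k}),\qquad C_k=\frac{2+\alpha+k\alpha}{2-\alpha}.$$

*Upper bound.* Take $\psi(y)=M\operatorname{sgn}(y)\chi(|y|/M)$. By (16),
$$\int|1-\psi'|\,p\sim\Big(1+\frac{k\alpha}{2+\alpha}\Big)H(M),\qquad\int\psi^2p\sim A_kM^2H(M).$$
By (9), the second term of $R_n(\psi;p)$ is asymptotic to $(\alpha+k)A_kLH(M)$. The two terms add up to $(1+o(1))C_kLH(M)$.

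*Lower bound.* Define
$$v(t)=(\alpha+k)\,t^{1+\alpha}\int_t^\infty\chi(r)r^{-1-\alpha}\,dr,\qquad u(y)=p(y)\,v(|y|/M).$$
Since $\chi(r)\le r^{-k}$, we have $v(t)\le t^{1-k}$, with equality for $t\ge1$. In particular, $u\le p$ when $k=1$. Choose $\omega\in(\alpha/2,\min(\alpha,1))$. Since $\chi(r)\le r^\omega$, we also have $v(t)/t\le C\min(1,t^\omega)$.

With $t=|y|/M$, differentiation gives
$$-M\operatorname{sgn}(y)\frac{u'(y)}{p(y)}=(\alpha+k)\chi(t)+\{y\rho(y)-1-\alpha\}\frac{v(t)}t.$$
The factor in braces is bounded and tends to zero as $|y|\to\infty$. Any fixed bounded set contributes $O(M^{-2\omega})=o(H(M))$ to the squared $L^2(p)$ norm of the last term. By (16), that squared norm is therefore $o(H(M))$. Hence, by (9),
$$I(u)\sim(\alpha+k)^2A_kH(M)/M^2=z^2J/(nL^2).$$

By (16) and Fubini's theorem,
$$\frac1{H(M)}\int\min(u,p)\to1+\alpha(\alpha+k)\Big(\frac1{2-\alpha}+\frac1{\alpha+k}\Big)=C_k.$$
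Lemma 2 now gives $R_n(\psi;p)\ge(1-o(1))C_kLH(M)$. This holds uniformly over all $\psi$ when $k=1$, and over nondecreasing $\psi$ when $k=0$.

*Comparison.* By (9) and regular variation,
$$(M_1/M_0)^{2+\alpha}\to\frac{(1+\alpha)^2A_1}{\alpha^2A_0}.$$
Substitution gives the stated limit of $r_n^+/r_n$. With $x=(2-\alpha)/(2+\alpha)$, the inequality $\log(1+t)<t$ gives $\log\operatorname{eff}(\alpha)<\log(1-x)+x<0$. ∎

**Proof of Corollary 2.** Here $p(y)=(2+y^2)^{-3/2}$, so that $H(M)\sim M^{-2}$ and $\int_{|y|\le M}y^2p\sim2\log M$. Winsorizing at $\pm n^{1/4}$ gives
$$r_n\le O(n^{-1/2})+(1+o(1))z\sqrt{J\ell/(2n)}.$$
Conversely, (8) and $V_c\to\infty$ give $\sqrt c\ge n^{1/4}$ for large $n$. By Lemma 3(ii) and the symmetry of $p$,
$$V_c\ge\int_{|y|\le c_*\sqrt c}y^2p\ge(1+o(1))\ell/2.$$
Now apply (11).

For the AMD, let $\psi$ winsorize at $\pm M$, with $M=\sqrt n\,\ell^{1/4}$. Since $nP(|Y|>M)\to0$, the transformation changes no observation with probability tending to one. By (3), $|\theta-\theta_\psi|\le CP(|Y|>M)=o(1/n)$. Since $|\psi(Y)-\psi(e)|\le|m(X)|$, we have $\operatorname{Var}T\sim\ell$. Lemma 1(i) gives $\sigma^2\sim J\ell$, and Lemma 1(ii) applies because $M^2=o(n\ell)$. ∎

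### C. Proofs of Lemmas

**Proof of Lemma 1.** (i) The first term of $\zeta$ has conditional mean zero given $X$. Thus $\sigma$ differs from $2\|(T-g(X))\partial_1f_h(X)\|_2$ by at most $2\|\gamma_h(X)\|_2$. Next,
$$(T-g(X))-(T'-\mathbb ET)=(T-T')-\mathbb E[T-T'|X]$$
has $L^2$ norm at most $\|T-T'\|_2$. The first inequality follows because $\partial_1f_h$ is bounded and $T'$ is independent of $X$.

With $\Lambda=\|\psi'\|_\infty$, we have $|T-T'|\le\Lambda B|X-X'|$, and $g$ is $\Lambda B$-Lipschitz. Hence $|\gamma_h|\le C\Lambda$, which gives the second inequality.

(ii) We have $\mathbb E\hat\theta=-2\mathbb E[T\partial_1f_h(X)]$ and $\mathbb E\partial_1f_h(X)=\mathbb E\partial_1f(X)=0$. Therefore
$$|\mathbb E\hat\theta-\theta_\psi|=2\big|\mathbb E[\{g(X)-g(0)\}(\partial_1f_h-\partial_1f)(X)]\big|\le C\ell^3h^\nu=o(\bar\sigma/\sqrt n).$$
Center $T$ and use the boundedness of $f$ together with part (i). This gives

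$$\mathbb E\xi_{12}^2\le Ch^{-d-2}\operatorname{Var}T\le Ch^{-d-2}(\sigma^2+\ell^6)=o(n\bar\sigma^2). \tag{17}$$

Let $\zeta_i=\zeta(X_i,Y_i)$. The Hoeffding decomposition and (17) yield
$$\hat\theta-\mathbb E\hat\theta=\frac2{n_1}\sum_i(\zeta_i-\mathbb E\zeta_i)+o_P(\bar\sigma/\sqrt n).$$
Since $\|\zeta\|_\infty\le C(\|\psi\|_\infty+\ell^3)=o(\sqrt n\,\bar\sigma)$, the Lindeberg theorem gives the normal limit.

By (17), $\mathbb E(\hat\xi_i-\zeta_i)^2\le\mathbb E\xi_{12}^2/(n_1-1)=o(\bar\sigma^2)$. Thus $\hat\sigma$ differs by $o_P(\bar\sigma)$ from twice the sample standard deviation of the $\zeta_i$. Finally, $n_1^{-1}\sum_i(\zeta_i-\mathbb E\zeta_i)^2$ has mean $\sigma^2/4$ and variance at most $C\|\zeta\|_\infty^2\sigma^2/n=o(\bar\sigma^4)$. The squared sample mean of the centered $\zeta_i$ is $O_P(\sigma^2/n)$. This proves the claim about $\hat\sigma$. ∎

**Proof of Lemma 2.** In either case, $\min(u,p)\le|1-\psi'|p+\psi'u$ almost everywhere. Integrate over $[-A,A]$, integrate the last term by parts, and let $A\to\infty$. The Cauchy–Schwarz inequality bounds $|\int\psi u'|$ by $(I(u)\int\psi^2p)^{1/2}$. ∎

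**Proof of Lemma 3.** (i) Since $G_0$ is convex, $G_0\le\widehat G_c\le G_c$, which gives $0\le u_c\le p$. Call $y$ a *contact point* if $u_c(y)=p(y)$.

The minorant is affine between contact points. At a contact point, it is a convex function touching the differentiable function $G_c$ from below, so it is differentiable with the same derivative. It follows that $\mu_c$ is continuous and nondecreasing, that $d\mu_c$ is carried by the contact set, and that $\psi_c=c\rho$ on that set. Differentiating (7) gives $u_c'=-\psi_cp/c$.

Suppose that $|\psi_c(y_0)|=A>0$. Since $\psi_c(y)-y$ is nonincreasing, $\psi_c$ has constant sign and modulus at least $A/2$ on an interval of length $A/2$ adjacent to $y_0$. This interval contains a subinterval $\mathcal I$ of length $A/8$ at distance at least $A/8$ from zero. By (10), $\sup_{\mathcal I}p\le e^\kappa\inf_{\mathcal I}p$. Because $u_c$ is monotone on $\mathcal I$ and $0\le u_c\le p$,
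$$\sup_{\mathcal I}p\ge\int_{\mathcal I}|u_c'|\ge\frac{A^2}{16c}\inf_{\mathcal I}p.$$
Hence $A^2\le16e^\kappa c$.

Since $u_c$ vanishes at $\pm\infty$, we have $\int\psi_cp=0$. Integration by parts gives
$$V_c=-c\int\psi_cu_c'=c\Big(\int u_c-\int u_c\,d\mu_c\Big)=c\Big(\int u_c-b_c\Big).$$

If $c'\to c$, then $G_{c'}\to G_c$ uniformly, and so do the minorants. Their derivatives converge pointwise because the minorants are convex and differentiable. Bounded convergence shows that $V_c$ is continuous.

(ii) We have $u_c\le\int|u_c'|\le C/\sqrt c$. Thus $\int u_c\to0$ by dominated convergence, and any fixed bounded interval contains no contact point for large $c$. Outside a suitable bounded interval, $|\rho(y)|\ge1/|y|$. At a contact point there,
$$c/|y|\le|\psi_c(y)|\le C\sqrt c.$$
This proves the first claim, for a small enough $c_*$.

Consequently, $\psi_c(y)=y+\psi_c(0)$ for $|y|\le c_*\sqrt c$. Let $e$ and $e'$ be independent with density $p$. Then
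$$V_c=\tfrac12\mathbb E(\psi_c(e)-\psi_c(e'))^2\ge\tfrac12\mathbb E\big[(e-e')^2\mathbf 1\{|e|\vee|e'|\le c_*\sqrt c\}\big]\to\infty.$$
By (10),
$$V_c\le\mathbb E(\psi_c(e)-\psi_c(0))^2\le C\,\mathbb E\min(e^2,c)\le Cc^{1-\delta/2}.$$
Finally, for fixed $A$ and large $c$, the identity $\int\psi_cp=0$ gives
$$|\psi_c(0)|(1-H(A))\le A+\sqrt{V_cH(A)}.$$
Divide by $V_c^{1/2}$, let $c\to\infty$, and then let $A\to\infty$. ∎

**Proof of Lemma 4.** Put $M=\sqrt c$. By (8), $M^4$ is a constant multiple of $nV_c$. Lemma 3(ii) therefore gives $M/n^{1/4}\to\infty$ and $M\le Cn^{1/(2+\delta)}$. Let $w=M/\ell^2$, and let $\lambda_w(t)=e^{-|t|/w}/(2w)$. Define
$$\psi^*=\psi_c*\lambda_w,\qquad D^*(y)=1-\psi^{*\prime}(y)=\int\lambda_w(y-t)\,d\mu_c(t).$$

*Step 1 [Constraints].* We have $|\psi^*|\le CM$ and $0\le D^*\le1+CM/w\le\ell^3$ for large $n$. The form of $\lambda_w$ gives $D^*(y')\le D^*(y)e^{|y-y'|/w}$, and $w\ge n^{1/5}$ for large $n$.

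The measure $d\mu_c$ gives no mass to $[-c_*M,c_*M]$, and it gives mass at most $CM$ to any interval of length $M$. Hence

$$D^*(y)\le C\ell^2e^{-c_*\ell^2/2}\le1/n\qquad\text{for }|y|\le c_*M/2. \tag{18}$$

Thus $\psi^*\in\Psi_n$.

*Step 2 [Bias].* Let $|t|\ge c_*M$. Split the convolution at distance $|t|/2$ from $t$, and use (10). Uniformly in such $t$,
$$\frac{(p*\lambda_w)(t)}{p(t)}\le\int\lambda_w(x)e^{2\kappa|x|/|t|}\,dx+C(1+|t|)^\kappa e^{-|t|/(2w)}\le1+o(1).$$
Therefore
$$\int D^*p=\int(p*\lambda_w)\,d\mu_c\le(1+o(1))\,b_c.$$

*Step 3 [Variance].* The distribution function of $\lambda_w$ differs from the unit step function by exactly $w\lambda_w$ in absolute value. Hence
$$|\psi^*-\psi_c|=|\mu_c*\lambda_w-\mu_c|\le wD^*.$$
The same difference is at most $CM$, so that
$$\int(\psi^*-\psi_c)^2p\le CM^2\ell^{-2}b_c.$$

Put $\bar r=L\int u_c$. By Lemma 3(i) and (8), $\bar r=Lb_c+z\sqrt{JV_c/n}$, and $M^2/n=C\sqrt{V_c/n}\le C\bar r$. It follows that
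$$n^{-1/2}\|\psi^*-\psi_c\|_{L^2(p)}\le C\bar r/\ell.$$
Together with Step 2, this gives $R_n(\psi^*;p)\le(1+o(1))\bar r$.

On a fixed bounded interval, (18) gives $D^*\le1/n$ and $|\psi^*-\psi_c|\le w/n\to0$. There $\psi_c(y)=y+\psi_c(0)=o(V_c^{1/2})$ by Lemma 3(ii). ∎
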